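# Over-parameterized Adversarial Training: A Width Lower Bound That No Running Time Overcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) proved that adversarial training of a two-layer ReLU network reaches small robust loss on $\gamma$-separable data, against any bounded adversary, once the width is exponential in $1/\gamma$. They asked whether polynomial width suffices. We show that it does not, even with unlimited running time. We construct four $\gamma$-separable examples in dimension $\mathrm{poly}(1/\gamma)$ that eight neurons fit with zero robust loss. Yet for every width up to $\exp(c\gamma^{-1/4})$ and every small step size, a bounded adversary keeps the absolute loss at least $1/8$ at every iteration. We make no assumption that the weights stay near initialization. The key element of the proof is a ratchet, which uses the oscillation of gradient descent to drive the kink of every neuron out of a small region.

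## 1 Introduction

Adversarial training (Madry et al., 2018) alternates between an adversary, who perturbs the training inputs, and a learner, who takes a gradient step on the perturbed inputs. The convergence guarantee of Gao et al. (2019) needs width exponential in the dimension $d$. Zhang et al. (2020) removed this dependence. For $n$ examples with separation $\gamma$, they reach loss $\epsilon$ at width $\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$, for every Lipschitz convex regression loss and every bounded adversary. Their first open problem concerns the remaining exponential: *is a width polynomial in $1/\gamma$ enough?*

Expressivity alone cannot give a negative answer, because $2n$ neurons can fit the data robustly. Nor is it enough to exclude robust networks near initialization. At polynomial width, polynomially many steps may carry the weights out of that neighborhood, and the network might then learn the features it needs. A negative answer has to control the actual training dynamics for all time.

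**Our contributions:** In the model of Zhang et al., with the absolute loss, we show the following.

- There are four $\gamma$-separable examples on which adversarial training can be prevented from ever reaching loss below $1/8$, at every width $m\le\exp(c\gamma^{-1/4})$. This holds for all step sizes $\eta\le cm^{-1/3}$, however small. For small $\epsilon$, this range includes their choice $\eta=\Theta(\epsilon m^{-1/3})$.
- Using only legal perturbations, an adversary can make a very wide, randomly initialized ReLU network *exactly affine* on a set that meets two perturbation balls. It can then keep the network affine there forever.

**Paper structure.** Section 2 discusses related work and Section 3 recalls the model. Section 4 states the result, and Section 5 reduces it to three theorems. Section 6 proves the central one, and the appendix contains the remaining proofs.

## 2 Related Works

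**Convergence of adversarial training.** Gao et al. (2019), Zhang et al. (2020) and Li and Telgarsky (2023) give guarantees for networks near initialization. We do not know of an earlier super-polynomial width lower bound in the model of Zhang et al. that holds for unrestricted running time.

**Lower bounds for robustness.** Allen-Zhu and Li (2021) and Wang et al. (2022) show that kernel or lazily trained predictors can be vulnerable to attacks. These results do not apply once training leaves that regime. Li et al. (2022) prove exponential size bounds for robust *test* error. Charles et al. (2019) prove an exponential iteration bound when the learner may return an arbitrary empirical risk minimizer.

**Inactive neurons and affine traps.** Yun et al. (2019) construct bad local minima at which a ReLU network acts affinely. Holzmüller and Steinwart (2022) prove that gradient descent gets stuck in a similar way when the biases start at zero. Our biases are Gaussian, so many kinks initially cross the relevant region, and the adversary must remove all of them. Attacks that steer training or deactivate neurons have been studied experimentally by Shumailov et al. (2021) and Li et al. (2026).

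**Borrowed techniques.** Theorem 5.1 adapts the method of Daniely et al. (2014), who average over spheres and then bound the derivative of a polynomial. The idealized ratchet in Section 6.1 is a discrete sweeping process (Moreau, 1977), and Lemma 6.6 is modeled on the stability of Skorokhod reflection. Theorem 5.3 is in the spirit of the perceptron cycling theorem (Block and Levin, 1970). Weights are also used as memory, by a different construction, in Abbe and Sandon (2020).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\sigma(z)=\max\{z,0\}$. Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$. We write $\mathcal B(x,\rho)$ for the set of points of $\mathcal X$ within distance $\rho$ of $x$.

### 3.2 Two-layer ReLU network

The network is
$$f_W(x)=\sum_{r=1}^m a_r\,\sigma(\langle W_r,x\rangle+b_r).$$
At initialization, the entries of $W$ and $b$ are $\mathcal N(0,1/m)$ and the $a_r$ are uniform on $\{\pm m^{-1/3}\}$, all independently. Only $W$ is trained. Neuron $r$ is *active* at $x$ if $\langle W_r,x\rangle+b_r\ge0$.

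### 3.3 Adversary and robust loss

A *$\rho$-bounded adversary* $\mathcal A$ maps an example $(x_i,y_i)$ and the current network, given by its parameters, to a point $\tilde x_i\in\mathcal B(x_i,\rho)$. It has no memory and is fixed before the initialization is drawn. We use the absolute loss, so
$$\mathcal L_{\mathcal A}(f)=\frac1n\sum_{i=1}^n|f(\tilde x_i)-y_i|.$$
The worst-case robust loss $\mathcal L_{\mathcal A^*}(f)$ maximizes each term over $\mathcal B(x_i,\rho)$. Hence $\mathcal L_{\mathcal A^*}\ge\mathcal L_{\mathcal A}$.

### 3.4 Well-separated training sets

Labels lie in $[-1,1]$. A training set is *$\gamma$-separable* if its inputs have pairwise distances at least $\delta$, where $\delta(\delta-2\rho)\ge\gamma$.

### 3.5 Adversarial training algorithm

At step $t$, the adversary produces $\tilde x_1,\dots,\tilde x_n$ against $f=f_{W^{(t)}}$. The learner then takes the gradient step
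$$W_r^{(t+1)}=W_r^{(t)}+\frac{\eta a_r}{n}\sum_{i=1}^n\operatorname{sgn}\big(y_i-f(\tilde x_i)\big)\,\mathbb 1\{r\text{ is active at }\tilde x_i\}\,\tilde x_i,$$
with the usual convention $\operatorname{sgn}0=0$.

## 4 Main Result

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $\gamma\in(0,c)$ and $d\ge\gamma^{-17}$, there are a radius $\rho$ and a $\gamma$-separable training set of four examples such that, for every*
$$1\le m\le\exp(c\gamma^{-1/4})\qquad\text{and}\qquad 0<\eta\le cm^{-1/3},$$
*some $\rho$-bounded adversary $\mathcal A$ ensures, with probability at least $1-\gamma$ over the initialization,*
$$\mathcal L_{\mathcal A}(f_{W^{(t)}})\ge\frac18\qquad\text{for all }t\ge0.$$

Thus the width in Theorem 4.1 of Zhang et al. cannot be replaced by $\mathrm{poly}(d,n,1/\epsilon,1/\gamma)$, whatever the number of iterations.

**Remark.** Zero worst-case loss is attainable as soon as four output weights of each sign are present. Put $A=1-(\delta-\rho)^2/2$ and $B=1-\rho^2/2$. The function
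$$\frac{\sigma(\langle x,x_i\rangle-A)-\sigma(\langle x,x_i\rangle-B)}{B-A}$$
equals $1$ on the $i$-th ball and $0$ on the others. Since $x_d=1/2$, the vector $W_r$ can absorb any bias. Two neurons of opposite signs therefore compute $y_i$ times this function, and the unused neurons can be made zero.

## 5 Proof Overview

### Parameters and rescaling

Fix a small absolute constant $\theta$, and take $\gamma$ small in terms of $\theta$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute and do not depend on $\theta$. Set
$$\delta=\gamma^{1/4},\quad \rho=\frac{\delta-\delta^3}2,\quad J=\lfloor\theta^2/\delta\rfloor,\quad L=3\sqrt J,\quad h=\delta^{5/2},$$
$$\alpha=m^{1/6},\qquad \Delta=\eta\alpha/4,\qquad G=\alpha\Delta.$$
Widths $m<\delta^{-60}$ are handled directly in Appendix A.3. By the choice of $c$, we may therefore assume
$$\delta^{-60}\le m\le e^{c_0J},\qquad G\le\theta,$$
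where $c_0$ is a small absolute constant.

Write $w_r=\sqrt m\,W_r$, $s_r=\operatorname{sgn}a_r$ and $z_r(x)=\langle w_r,x\rangle+\sqrt m\,b_r$. A superscript $0$ denotes values at initialization. Then
$$f(x)=\frac\alpha m\sum_r s_r\sigma(z_r(x)).$$
Presenting $x$ for example $i$ produces a *push* $(x,\kappa)$, where $\kappa=\operatorname{sgn}(y_i-f(x))$. This push adds $\Delta\kappa s_rx$ to $w_r$ for every neuron active at $x$. The four pushes of one step are simultaneous.

### The training set

Choose orthonormal vectors $o,u,e,e_1,\dots,e_J,o',u',e',e'_1,\dots,e'_{2J+3}$ such that $(o+o')/\sqrt2$ is the last coordinate vector. Let $E$ and $E'$ be the spans of the unprimed and the primed vectors. For $v\perp o,o',u,e$, define
$$P(\tau,v)=\frac{o}{\sqrt2}+\sqrt{\tfrac12-\tau^2-\|v\|^2}\;u+\tau e+v\in\mathcal X,\qquad P(\tau)=P(\tau,0).$$
Define $P'$ in the same way from the primed vectors. The four examples are
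$$(P(-\delta/2),-\tfrac23),\quad (P(\delta/2),1),\quad (P'(-\delta/2),-1),\quad (P'(\delta/2),1).$$
Their inputs have distances $\delta$ or $\sqrt2$, and $\delta(\delta-2\rho)=\gamma$.

Suppose that
$$\tau^2+\|v\|^2\le\min\{\delta^2/4,\ \delta|\tau|-\delta^4\}.\tag{1}$$
Then the squared distance from $P(\tau,v)$ to $P(\operatorname{sgn}(\tau)\delta/2)$ is at most
$$\delta^2/4-\delta|\tau|+\tau^2+\|v\|^2+\delta^4/16\le\rho^2.$$
The same holds for $P'$. Every point that our adversary presents satisfies (1), and so is legal.

The adversary keeps examples 1 and 2 in $E$, and examples 3 and 4 in $E'$. Since $E\perp E'$ and the biases are fixed, the pushes of one pair never change the network on the other pair's subspace.

### The second pair delays convergence

Let $H'$ be the span of the $e'_j$, and consider the sphere
$$\Sigma=\{P'(\tau,v):v\in H',\ \tau^2+\|v\|^2=\delta^4\}.$$
Let $\Sigma_3$ and $\Sigma_4$ be its caps $\{\tau\le-2\delta^3\}$ and $\{\tau\ge2\delta^3\}$. By (1), $\Sigma_i\subseteq\mathcal B(x_i,\rho)$.

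**Theorem 5.1.** *With probability at least $1-\gamma/2$, the following holds whenever $\max_r\|w_r-w_r^0\|\le1$. There are $i\in\{3,4\}$ and $x\in\Sigma_i$ such that $|f(x)-y_i|>1/2$ and $z_r(x)>0$ for some $r$.*

The proof is in Appendix A.1. One step moves $w_r$ by at most $4\Delta$. So this pair can keep the loss above $1/8$ for the first $1/(4\Delta)$ steps.

### The first pair clears a region of kinks

Let
$$Q_1=\{P(-2\delta^3),P(-4\delta^3)\},\qquad Q_2=\{P(2\delta^3),P(4\delta^3)\},\qquad Q=Q_1\cup Q_2.$$
By (1), $Q_i\subseteq\mathcal B(x_i,\rho)$.

**Theorem 5.2.** *There is a strategy with finite memory for perturbing examples 1 and 2 that, with probability at least $1-\gamma/2$, reaches the following state in $O(\delta/\Delta)$ steps. We have $|f|=O(1)$ on $Q$, and every neuron satisfies either $z_r\ge h/4$ on all of $Q$ or $z_r\le-h/4$ on all of $Q$.*

We prove this in Section 6.

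### The cleared region is a permanent trap

**Theorem 5.3.** *Start from the state of Theorem 5.2. For $i=1,2$, always present a point of $Q_i$ that maximizes $|f-y_i|$. Then at every step these two examples have total error at least $5/9$.*

The proof is in Appendix A.2.

*Proof of Theorem 4.1.* Run the strategy of Theorem 5.2 on the first pair. It finishes before step $1/(4\Delta)$, and until then Theorem 5.1 keeps the loss above $1/8$. Afterwards, Theorem 5.3 keeps the loss at least $5/36>1/8$. Appendix A.4 turns this strategy into an adversary without memory. ∎

## 6 Proof of Theorem 5.2

In this section, $w_r$ denotes the projection of the weight vector onto $E$. Put
$$R=3hL,\qquad \beta=\frac{120}{\alpha\delta},\qquad p=P(\delta/8),\qquad Z=Q\cup\{x_1,x_2,p\}.$$
We will use the bounds
$$R\le9\theta\delta^2,\qquad JR/\delta\le9\theta^3,\qquad \Delta\le\delta\beta,\qquad \beta=O(\delta^9)\ll R.\tag{2}$$

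Example 1 will travel slowly along a path while its prediction oscillates around its label. We time the moves so that a neuron that becomes inactive at the traveling point stays inactive there. The difficulty is that the oscillation needs $f$ to be controlled to within a fraction of $G$, while the affected neurons carry output of a far larger order. We show that the two signs $s_r=\pm1$ nearly cancel, and use example 2 to correct the remainder.

### 6.1 The path and the initialization

The path $\xi_0,\dots,\xi_N$ starts at $\xi_0=P(-2\delta^3)$ and consists of points $P(-2\delta^3,\tau e_j)$. In the *first tour*, for each $j\le J$ and each sign, $\tau$ goes from $0$ to $\pm h$ and back. The *second tour* does the same with $h/2$.

We choose the increments $\dot\xi_k=\xi_k-\xi_{k-1}$ so that
$$\|\dot\xi_k\|\le\frac{\Delta}{100L},\qquad \Lambda:=\sum_k\|\dot\xi_k\|=O(Jh),\qquad N\Delta=O(JhL)=O(\delta).$$
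All path points are within $2h$ of $\xi_0$, so their pairwise inner products exceed $1/2$.

Let $\zeta_r(k)=z_r^0(\xi_k)$ and $\mu_r(k)=\min_{j\le k}\zeta_r(j)$. Call neuron $r$ *high* if $\zeta_r(0)>R$, *low* if $\zeta_r(0)<-R$, and *middle* otherwise.

Along each arm of the path, $z_r^0$ is convex or concave in $\tau$. So the sequence $\zeta_r$ splits into $O(J)$ monotone runs, whose endpoints depend only on $w_r^0$. Call $r$ *borderline* if $|\zeta_r|\le\beta$ at one of these endpoints.

We also define an idealized ratchet that ignores $s_r$. Let $D'_{r,k}=\sum_{j\le k}\lambda'_{r,j}\xi_j$. Here $\lambda'_{r,k}=0$ up to and including the first $k$ with $\zeta_r(k)<0$, and afterwards
$$\lambda'_{r,k}=\sigma\big(\zeta_r(k)-\langle D'_{r,k-1},\xi_k\rangle\big).$$
The corresponding network is
$$\hat f_k(x)=\frac\alpha m\sum_rs_r\,\sigma\big(z_r^0(x)-\langle D'_{r,k},x\rangle\big).$$

**Lemma 6.1.** *Let $\nu=1/(2\sqrt2\pi)$. With probability at least $1-\gamma/2$, the following hold at initialization for all $x,x'\in Z$.*

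*(a) Every neuron has $\sqrt m|b_r|\le L$, $\|w_r^0\|\le L-1$ and $M_r:=\max_j|\langle w_r^0,e_j\rangle|\ge1$.*

*(b) The fraction of neurons with $|z_r^0(x)|\le R$ is $O(R)$. The fraction active at both $x$ and $x'$ is $\frac12-\nu\|x-x'\|+O(\delta^2)$.*

*(c) The fraction of borderline neurons is $O(J\beta)$, and*
$$\frac1m\sum_r\sum_k\|\dot\xi_k\|\,\mathbb 1\{|\mu_r(k)|\le\beta\}\le2\beta\Lambda.$$

*(d) Each of the following is at most $\delta$:*
$$|f^0(x)|,\qquad \max_k|\hat f_k(x)-f^0(x)|,\qquad \sum_k\Big|\frac\alpha m\sum_{r:\,\mu_r(k)\ge0}s_r\langle w_r^0,\dot\xi_k\rangle\Big|.$$

*Moreover, $D'_{r,k}=0$ for high and low neurons, and $\|D'_{r,k}\|\le4R$ for middle neurons.*

*Proof.* By Gaussian tail bounds and independence of the coordinates, (a) fails with probability at most $me^{-\Omega(J)}=e^{-\Omega(J)}$.

The quantities in (b) and (c) are averages of independent $[0,1]$-valued variables, after the last one is divided by $\Lambda$. By Hoeffding's inequality, they are within $m^{-1/3}\le\beta$ of their means, except with probability $e^{-\Omega(m^{1/3})}$. The probability of being active at both $x$ and $x'$ is $\frac12-\frac{\phi}{2\pi}$, where $\phi=\|x-x'\|/\sqrt2+O(\delta^3)$ is the angle between $(x,1)$ and $(x',1)$. For the other means, condition on $w_r^0$ and use that $\sqrt m\,b_r$ has density at most $1/2$.

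Now assume (a). Then $|\zeta_r(k)-\zeta_r(0)|\le2hL$, so $D'_{r,k}=0$ for high and low neurons. For a middle neuron, $\lambda'_{r,k}>0$ implies $\langle D'_{r,k},\xi_k\rangle=\zeta_r(k)\le2R$. Hence $\sum_j\lambda'_{r,j}\le4R$. Also $\lambda'_{r,k}\le L\|\dot\xi_k\|\le\Delta$, because $\lambda'_{r,k}>0$ requires $\zeta_r(k-1)\le\langle D'_{r,k-1},\xi_{k-1}\rangle$.

For fixed numbers $c_r$, the random signs give
$$\mathbb E\Big|\frac\alpha m\sum_rs_rc_r\Big|\le m^{-1/3}\max_r|c_r|\le\delta^{20}\max_r|c_r|.$$
Condition on the hidden layer. Apply this bound to $f^0(x)$, to each increment $\hat f_k(x)-\hat f_{k-1}(x)$, and to each term of the last sum in (d). The three quantities in (d) then have expectations at most $2L\delta^{20}$, $N\Delta\delta^{20}$ and $L\Lambda\delta^{20}$. By Markov's inequality, (d) fails with probability $O(\delta^{18})$. ∎

The rest of the section is deterministic and assumes this event. We measure the residual of example 1 by
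$$F(x)=\frac{2(f(x)-y_1)}{G}.$$

### 6.2 Preparing the network

**Lemma 6.2.** *In at most $54/(G\delta)$ steps, the adversary can reach a network $f^*$ with $\|w_r-w_r^0\|\le0.9\beta$ for all $r$, with $|f^*|=O(1)$ on $Z$, and with*
$$F(\xi_0)\in[0.4,0.5],\qquad f^*(p)=\tfrac{19}{24}+O(\theta),\qquad f^*(x_2)=\tfrac76+O(\theta).$$

*Proof.* In this many steps, each $w_r$ moves by at most $108/(\alpha\delta)=0.9\beta$. So all but an $O(R)$ fraction of the neurons keep their activations on $Z$. Consider a step with pushes $(P(\tau_1),-)$ and $(P(\tau_2),+)$ at points of $Z$. By Lemma 6.1(b), it changes $f$ at $P(\tau)\in Z$ by
$$G\nu\big(|\tau-\tau_1|-|\tau-\tau_2|\big)+O(G\delta^2).\tag{3}$$

First present $x_1$ and $x_2$ for $\lfloor1/(2\nu G\delta)\rfloor$ steps. By (3), their predictions stay in $[-0.51,0.51]$, so the pushes have the stated signs. At the end, $f(P(\tau))=\tau/\delta+O(\delta)$ on $Z$.

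Next present $\xi_0$ and $p$ until $F(\xi_0)\le1/2$. Each step lowers $f(\xi_0)$, and raises $f(p)$ and $f(x_2)$, by $(1+O(\delta))G\nu\delta/8$. The total change in each is $2/3+O(\theta)$. Thus $f(p)$ stays below $1$ and the signs are again as stated. The last step changes $F(\xi_0)$ by $O(\delta)$.

The number of steps is at most $(\frac12+\frac{16}3+O(\delta))/(\nu G\delta)\le54/(G\delta)$. With (3), this also gives $|f^*|=O(1)$ on $Z$. ∎

As long as $f(p)<1<f(x_2)$, example 2 has three options. It can produce the push $(p,+)$, or the push $(x_2,-)$. It can also *rest*, by presenting a point of the arc $\{P(\tau):\delta/8\le\tau\le\delta/2\}$ where $f=1$. Such a point exists by continuity and contributes no gradient.

### 6.3 The ratchet

Let $x$ be the current point of the path and $x'$ the next one. We use three operations, described by their intended pushes. Example 2 rests except where a second push is listed.

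| Operation | Used when | Step 1 | Step 2 | Step 3 | Step 4 |
|---|---|---|---|---|---|
| Move | $F(x)\in[0.4,0.6]$ | $(x',-)$ | $(x',+)$ | $(x,-)$ | $(x',+)$ |
| Decrease | $F(x)>0.6$ | $(x,-),(p,+)$ | $(x,-)$ | $(x,+)$ | |
| Increase | $F(x)<0.4$ | $(x,-)$ | $(x,+),(x_2,-)$ | $(x,+)$ | |

A Move makes $x'$ the current point. The other two operations are *corrections*. We start at $\xi_0$ and stop after the Move to $\xi_N$. A *pause* is a moment between operations, including the start and the end.

**Lemma 6.3.** *Suppose that an operation produces its intended pushes, and that $\|w_r\|\le L$ before it. Let $\bar x$ be the current point after it.*

*(i) If $r$ starts inactive at $x$, it ends inactive at $\bar x$. Its updates from example 1 sum to $0$ or to $-\Delta\bar x$. In the second case it ends with $z_r(\bar x)\ge-\Delta$.*

*(ii) If $r$ starts active at $x$ and misses some push of example 1, it ends inactive at $\bar x$.*

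*Proof.* A received push of sign $\kappa$ changes $z_r$ by exactly $\kappa s_r\Delta$ at its own point. At the other points in the table, it changes $z_r$ in the same direction by at most $\Delta$.

(i) In a Move, initially $z_r(x')<\Delta/100$. If $z_r(x')<0$, nothing happens. Otherwise:

- If $s_r=1$, step 1 makes the neuron inactive at both points, and it stays so.
- If $s_r=-1$, steps 1 and 2 cancel exactly. The neuron then misses step 3, and step 4 makes it inactive at $x'$.

In a correction, the push of example 2 can raise $z_r(x)$ only to a value below $\Delta$. If this activates the neuron, the next step lowers $z_r(x)$ by $\Delta$, because its push has the same sign $\kappa$ reversed.

(ii) In a Move, suppose first that $r$ starts inactive at $x'$. It misses steps 1 and 2. Step 3 either lowers $z_r(x')$ or, if $s_r=-1$, raises it by at most $\Delta$. If this activates the neuron, step 4 deactivates it.

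Suppose next that $r$ starts active at $x'$. If $s_r=-1$, it receives all four pushes. If $s_r=1$ and it misses step 2, then step 3 can only lower it, so it stays inactive at $x'$. If it receives step 2, it is back at its starting weights and receives step 3. Missing step 4 then leaves it inactive.

In a correction, the neuron receives step 1, and missing step 3 leaves it inactive. If it misses step 2 of a Decrease, nothing moves it again. If it misses step 2 of an Increase, then $s_r=1$, so the push of example 2 can only lower it. ∎

Call a neuron *free* if it has been active at the current point at every pause so far, and *captured* otherwise. By (i), a captured neuron is inactive at the current point at all later pauses.

We prove by induction that all operations produce their intended pushes, and that the following hold at every pause.

- **(I1)** $F\in[0.3,0.7]$ at the current point.
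- **(I2)** The number $n_c$ of corrections so far is at most $1/(G\delta)$.
- **(I3)** $f(p)\le0.9$ and $f(x_2)\ge1.1$.

Lemma 6.2 gives these at the start. Assume them up to some pause. Lemmas 6.4, 6.5 and 6.7 below establish them at the next pause.

By (I2), at most $O(N+1/(G\delta))=O(\delta/\Delta)$ steps have passed, so $\|w_r\|\le L$. At a pause with current point $\xi_k$, Lemma 6.3 gives
$$w_r=w_r^0+\mathrm{err}_r-D_{r,k},\qquad D_{r,k}=\sum_{j\le k}\lambda_{r,j}\xi_j,\qquad \lambda_{r,j}\ge0,\qquad \|\mathrm{err}_r\|\le\beta.\tag{4}$$
Here $-D_{r,k}$ collects the updates from example 1 after capture, and $\mathrm{err}_r$ collects all the others.

To check the last bound in (4), recall that a free neuron receives every push of example 1. Its Moves therefore telescope to $s_r\Delta(\xi_j-\xi_0)$ for some $j$. The operation in which it is captured adds at most $4\Delta$, and every other correction adds at most $2\Delta$. Hence
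$$\|\mathrm{err}_r\|\le0.9\beta+2\Delta n_c+5\Delta.$$
This is at most $\beta$ even for $n_c\le1/(G\delta)+1$. So (4) also holds at the next pause, provided the next operation produces its intended pushes.

We record two consequences of (4). First,
$$\mu_r(k)>\beta\ \Longrightarrow\ r\text{ is free}\ \Longrightarrow\ \mu_r(k)\ge-\beta.\tag{5}$$
Second, high neurons are active on the whole path and low neurons are inactive on it, with margin at least $hL-\beta\gg\Delta$. For both kinds, $D_{r,k}=0$.

**Lemma 6.4.** *The next operation produces its intended pushes and preserves (I1). A correction reduces $|F(x)-1/2|$ by $\Theta(\delta)$.*

*Proof.* By Lemma 6.1(b), high neurons form a fraction $1/2+O(\delta^2)$ of all neurons, and middle neurons a fraction $O(\delta^2)$. The high neurons that are inactive at $p$ form a fraction $\Theta(\delta)$, and the same holds for $x_2$. Therefore any push of sign $\kappa$ at a point in the table changes $F(x)$ and $F(x')$ by $\kappa+O(\delta)$. Also $|F(x')-F(x)|\le0.02$ at all times.

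Let $F_0$ be the starting value of $F(x)$. Up to an error of $0.03$, the values of $F$ at the successive points presented for example 1 are:

- Move: $F_0,\ F_0-1,\ F_0,\ F_0-1$.
- Decrease: $F_0,\ F_0,\ F_0-1$.
- Increase: $F_0,\ F_0-1,\ F_0-1$.

By (I1), these produce the intended signs. During the operation $f(p)$ and $f(x_2)$ change by $O(G)$, so by (I3) example 2 keeps its three options.

After a Move, $F(x')\in[0.37,0.63]$. In a Decrease, a high neuron changes $s_rz_r(x)$ by $-\Delta$ if it misses the push at $p$, and by $O(\Delta\delta^2)$ otherwise. Middle neurons change $F(x)$ by $O(\delta^2)$ in total, and low neurons do not change it. So $F(x)$ falls by $\Theta(\delta)$. The same computation with $x_2$ shows that an Increase raises $F(x)$ by $\Theta(\delta)$. ∎

### 6.4 Cancellation between the two signs

**Lemma 6.5.** *At the next pause, $n_c=O(\theta/(G\delta))$. In particular, (I2) holds.*

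*Proof.* Consider how the prediction at the current point changes during the Move to $\xi_k$. We list the contributions to $\sum_rs_r\sigma(z_r)$.

- A neuron captured earlier contributes zero.
- A neuron captured during this Move contributes $O(\Delta)$. This happens at most once per neuron.
- A neuron that remains free contributes $s_r\langle w_r^0,\dot\xi_k\rangle+O(\beta\|\dot\xi_k\|)$.

By (5), the set of free neurons differs from $\{r:\mu_r(k)\ge0\}$ only where $|\mu_r(k)|\le\beta$. Sum the absolute changes of the prediction over all Moves so far. Lemma 6.1(c) and (d) bound the total by
$$\delta+O(\alpha\beta L\Lambda)+O(G)=O(\delta+JhL/\delta+G)=O(\theta).$$
So the Moves increase $|F-1/2|$ by $O(\theta/G)$ in total. This quantity starts at most $0.1$, and each correction reduces it by $\Theta(\delta)$. Since $G\le\theta$, the claim follows. ∎

The next lemma says that the true ratchet almost ignores $s_r$.

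**Lemma 6.6.** *Let $\xi_k$ be the current point at the next pause. Every middle neuron has $\|D_{r,k}\|=O(R)$. If it is not borderline, then $\|D_{r,k}-D'_{r,k}\|=O(\beta)$.*

*Proof.* We omit the index $r$. For $j\le k$, put
$$q_j=\zeta(j)-\langle D_j,\xi_j\rangle,\qquad q'_j=\zeta(j)-\langle D'_j,\xi_j\rangle.$$
Lemma 6.3(i), together with (4) and (5), gives
$$\lambda_j>0\ \Longrightarrow\ q_j\ge-2\beta\ \text{ and }\ \mu(j)\le\beta.\tag{6}$$
Applying (6) to the last such $j$ gives $\sum_j\lambda_j\le4R+4\beta$, which proves the first claim. For the idealized ratchet, the definition gives
$$\lambda'_j>0\ \Longrightarrow\ q'_j=0\ \text{ and }\ \mu(j)<0.\tag{7}$$

Now suppose the neuron is not borderline. We claim that
$$\mu(j)\le\beta\ \Longrightarrow\ q_j\le\beta\ \text{ and }\ q'_j\le\beta.\tag{8}$$
If the neuron was captured by the last pause at $\xi_j$, then $q_j\le\beta$ by (4). Otherwise $q_j=\zeta(j)$, and $|\mu(j)|\le\beta$ by (5). The minimum $\mu(j)$ is attained at $j$ or at an endpoint of a monotone run. The second option is excluded, so $q_j=\mu(j)\le\beta$. Similarly, $q'_j\le0$ if $\mu(j)<0$, and $q'_j=\zeta(j)=\mu(j)$ if $0\le\mu(j)\le\beta$. This proves (8).

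Let $g_j=\sum_{i\le j}(\lambda_i-\lambda'_i)$ and $g=\max_{j\le k}|g_j|$. Summation by parts gives
$$D_j-D'_j=g_j\xi_j-\sum_{i<j}g_i\dot\xi_{i+1},\qquad\text{so}\qquad |q'_j-q_j-g_j|\le\Lambda g.$$
Suppose $g>0$, and take the first $j$ with $|g_j|=g$.

- If $g_j=g$, then $\lambda_j>0$, and (6) and (8) give $q'_j-q_j\le3\beta$.
- If $g_j=-g$, then $\lambda'_j>0$, and (7) and (8) give $q_j-q'_j\le\beta$.

In both cases $(1-\Lambda)g\le3\beta$. Since $\Lambda\le1/2$, we obtain $\|D_k-D'_k\|\le(1+\Lambda)g\le9\beta$. ∎

**Lemma 6.7.** *At the next pause, $|f(x)-f^*(x)|=O(\theta)$ for all $x\in Z$. In particular, (I3) holds.*

*Proof.* We start with the high and low neurons. The Moves displace each of them by at most $\Delta$ in total. A correction displaces such a neuron by $O(\Delta\delta)$ if its activation at the point pushed by example 2 agrees with its activation on the path. By Lemma 6.1(b), the others form an $O(\delta)$ fraction, and they are displaced by $\Delta$. So high and low neurons change $f(x)$ by $O(G+G\delta n_c)$. This is $O(\theta)$ by Lemma 6.5.

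For a middle neuron, the pre-activation in $f^*$ is $z_r^0(x)+O(\beta)$. By (4) and Lemma 6.6, its present pre-activation is $z_r^0(x)-\langle D'_{r,k},x\rangle$ up to an error $O(\beta)$, or $O(R)$ if it is borderline. Middle neurons form an $O(R)$ fraction and borderline neurons an $O(J\beta)$ fraction. Since $D'_{r,k}$ vanishes for high and low neurons, the middle neurons change $f(x)$ by
$$\hat f_k(x)-f^0(x)+O(\alpha R\beta+\alpha J\beta R)=O(\delta+JR/\delta)=O(\theta).$$
Here we used Lemma 6.1(d) and (2). ∎

This completes the induction.

### 6.5 Putting it all together

By (I2), the path is completed in $O(\delta/\Delta)$ steps. The strategy only needs to remember its position in the procedure. Lemmas 6.2 and 6.7 give $|f|=O(1)$ on $Q$.

It remains to prove the margins. We use
$$\|P(-2\delta^3,\tau e_j)-\xi_0-\tau e_j\|\le\tau^2,\qquad Lh^2+\beta\ll h.$$

Suppose $r$ is free after the first tour. Applying (5) at the tips of that tour gives $\zeta_r(0)\ge hM_r-Lh^2-\beta$. Throughout the second tour, therefore,
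$$\zeta_r(k)\ge hM_r/2-2Lh^2-\beta>\beta.$$
By (4) the neuron stays free, and it ends with $z_r(\xi_0)\ge h/3$.

Suppose instead that $r$ is captured by the end of the first tour. It is then inactive at each tip of the second tour when that tip is the current point. Later increments of $D_{r,k}$ only lower $z_r$ on the path. So at the end, $z_r\le2\beta$ at all these tips. Its weights have moved by $O(R)$, so $|\langle w_r,e_j\rangle|\ge0.9$ for some $j$. One of the two tips in that direction gives
$$z_r(\xi_0)\le-0.45h+Lh^2+2\beta\le-h/3.$$

Finally, every point of $Q$ is within $7\delta^3$ of $\xi_0$. Over this distance, $z_r$ changes by at most $7\delta^3L\le21\theta h\le h/12$. This proves Theorem 5.2. ∎

## 7 Conclusion and discussion

The convergence theorem of Zhang et al. needs width $\exp(\Omega(\gamma^{-1/4}))$, even for four examples, constant accuracy and unlimited time. Smaller steps do not help. Whatever features the network could learn by training longer, the adversary can stop it from learning them.

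The exponent $1/4$ does not match the exponent $1$ in their upper bound. Our example has $\rho$ close to $\delta/2$, so it says nothing about much smaller radii. We also do not treat step sizes above $cm^{-1/3}$, where a single push changes the prediction by at least a constant.

The adversary belongs to the class that their theorem covers, but it does not maximize the loss at each step. It uses exact arithmetic, including the zero gradient at an exact fit. It would be interesting to know whether the loss-maximizing adversary can be equally harmful, and whether a similar ratchet exists for smooth losses.

## A Appendix

### A.1 Proof of Theorem 5.1

Except with probability $me^{-\Omega(J)}+e^{-\Omega(m)}\le\gamma/2$, the initialization has the following properties.

- Every $w_r^0$ has a projection onto $E'$ of norm at most $L-1$.
- Every $w_r^0$ has a projection onto $H'$ of norm at least $|\langle w_r^0,e'\rangle|+2$.
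- Some neuron has $z_r^0(x_3)\ge3$.

Fix weights with $\max_r\|w_r-w_r^0\|\le1$. The norm $\ell_r$ of the projection of $w_r$ onto $H'$ is then positive and satisfies $|\langle w_r,e'\rangle|\le\ell_r\le L$.

**Averaging.** For $\omega$ uniform on the unit sphere of $H'$, define
$$\bar f(\tau)=\mathbb E\,f\big(P'(\delta^2\tau,\ \delta^2\sqrt{1-\tau^2}\,\omega)\big).$$
Since $\dim H'=2J+3$, a coordinate $\omega_1$ has density $c_J(1-z^2)^J$ on $[-1,1]$, where $c_J\le J+1$.

Let $\Psi(z)=\mathbb E\,\sigma(z+\omega_1)$. Its second derivative is this density, so $\Psi\in C^{J+1}$. It has three polynomial branches: $0$ for $z\le-1$, $z$ for $z\ge1$, and $c_J\int_{-1}^z(z-y)(1-y^2)^J\,dy$ in between. On the complex disc $|z|\le3$, each branch is bounded by $16(J+1)10^J$.

Neuron $r$ contributes $\frac\alpha m s_r\delta^2\ell_r\psi(\tau)$ to $\bar f$, where
$$\psi(\tau)=\sqrt{1-\tau^2}\;\Psi\Big(\frac{A+B\tau}{\sqrt{1-\tau^2}}\Big)$$
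for some real $A,B$ with $|B|\le1$.

**Polynomial approximation.** If $|A|\ge3/2$, then $\psi$ is affine on $[-1/2,1/2]$. Otherwise, the argument of $\Psi$ has modulus at most $3$ for complex $|\tau|\le1/2$. Each branch of $\psi$ is then holomorphic and bounded by $20^J$ on that disc.

At each real point, $\psi^{(J)}$ equals the $J$-th derivative of one branch. Cauchy's estimate therefore gives $|\psi^{(J)}|\le J!\,80^J$ on $[-1/4,1/4]$. Put $\tau_0=1/800$. By Taylor's theorem, $\psi$ is within $10^{-J}$ of a polynomial of degree less than $J$ on $[-\tau_0,\tau_0]$. Summing over the neurons, $\bar f$ is within $\alpha L10^{-J}\le1/4$ of such a polynomial $q$.

**The polynomial cannot jump.** Suppose that $|f-y_i|\le1/2$ on $\Sigma_i$ for both $i=3,4$. Then $|q(\tau)-\operatorname{sgn}\tau|\le3/4$ for $2\delta\le|\tau|\le\tau_0$.

Let $M$ be the maximum of $|q|$ on $[-\tau_0,\tau_0]$. Bernstein's inequality for polynomials states that $|q'(\tau)|\le JM/\sqrt{\tau_0^2-\tau^2}$. So $q$ varies by $O(\delta JM)=O(\theta^2M)$ on $[-2\delta,2\delta]$. Hence $M\le7/4+O(\theta^2M)$, which gives $M\le2$. But then $q(2\delta)-q(-2\delta)=O(\theta^2)$, whereas this difference is at least $1/2$.

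Thus $U=\{x\in\Sigma_i:|f(x)-y_i|>1/2\}$ is nonempty for some $i$.

**An active neuron.** Suppose that every $z_r$ is nonpositive on $U$. Then $U=\{x\in\Sigma_i:f(x)=0\}$, so $U$ is both open and closed in the connected set $\Sigma_i$. Hence $U=\Sigma_i$. But the neuron with $z_r^0(x_3)\ge3$ has $z_r\ge2-L\delta>0$ on $\Sigma$, a contradiction. ∎

### A.2 Proof of Theorem 5.3

Let $f_1$ be the starting network, and let $\varphi$ be the fraction of neurons active on $Q$. The high neurons are among them, so $\varphi\ge1/3$.

Let $V$ be the sum of the vectors $\Delta(\kappa_1\tilde x_1+\kappa_2\tilde x_2)$ over the steps taken since then. As long as $\|V\|<h/4$, no activation on $Q$ changes, and
$$f(x)=f_1(x)+\alpha\varphi\langle V,x\rangle\qquad\text{for }x\in Q.$$
The total error of the two presented points is
$$\Phi(V)=\max_{Q_1}|f-y_1|+\max_{Q_2}|f-y_2|.$$

On $Q$, the network agrees with an affine function. Therefore
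$$f(P(4\delta^3))-f(P(-4\delta^3))=2\big(f(P(2\delta^3))-f(P(-2\delta^3))\big).$$
Both differences are within $\Phi(V)$ of $y_2-y_1=5/3$. So $3\Phi(V)\ge5/3$, which is the required bound.

It remains to show that $V$ stays small. Since $|\kappa_i|\le1$,
$$\Phi(0)\ge\sum_{i=1}^2\kappa_i\big(y_i-f_1(\tilde x_i)\big)=\Phi(V)+\alpha\varphi\,\langle V,\kappa_1\tilde x_1+\kappa_2\tilde x_2\rangle.$$
The next value $V^+$ thus satisfies
$$\|V^+\|^2\le\|V\|^2-\frac{2\Delta}{\alpha\varphi}\big(\Phi(V)-\Phi(0)\big)+4\Delta^2.$$
So $\|V\|$ can increase only when $\Phi(V)\le\Phi(0)+2G=O(1)$. In that case, $|\langle V,x\rangle|=O(1/\alpha)$ for all $x\in Q$.

The vector $V$ lies in the span of $o,u,e$, and
$$\langle V,P(\tau)\rangle=\frac{\langle V,o\rangle}{\sqrt2}+\langle V,u\rangle\sqrt{\tfrac12-\tau^2}+\langle V,e\rangle\tau.$$
The square roots at $\tau=2\delta^3$ and $\tau=4\delta^3$ differ by $\Theta(\delta^6)$. Solving for the three coordinates gives $\|V\|=O(\delta^{-6}/\alpha)=O(\delta^4)$ whenever $\|V\|$ is about to increase. By induction, $\|V\|\le O(\delta^4)+2\Delta<h/4$ at all times. ∎

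### A.3 Widths below $\delta^{-60}$

Restrict the vectors $w_r^0$ to the orthogonal complement of $o,o',u,u',e,e'$. They form the rows of an $m\times(d-6)$ standard Gaussian matrix. For every $s>0$, its smallest singular value is at least $\sqrt{d-6}-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001).

Recall that $d\ge\delta^{-68}$. With probability at least $1-\gamma$, this singular value is at least $\sqrt d/2$, and every $\sqrt m\,b_r$ and all six omitted coordinates of every $w_r^0$ are at most $1/(10\delta)$ in absolute value.

The system $\langle w_r^0,v\rangle=-1/\delta$ for $r\le m$ then has a solution in the complement with $\|v\|\le2\delta^{-1}\sqrt{m/d}\le2\delta^3$. Add a kernel vector to make $\|v\|=\delta/4$. The four points $P(\pm\delta/4,v)$ and $P'(\pm\delta/4,v)$ satisfy (1), and every neuron is inactive at each of them.

Let the adversary return a point of the ball at which all neurons are inactive, whenever one exists. Then the gradient vanishes, the weights never move, and the loss is $11/12$ at every step. ∎

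### A.4 Removing the adversary's memory

The strategy of Section 5 has finitely many internal states, which we number $1,2,\dots$. Its points for examples 1 and 2, and its next state, are functions of its present state and the present network. We store the state in the weights, using
$$Y=\sum_rs_r\langle w_r,e'_1\rangle.$$

The sets $j\sqrt2+\mathbb Q$, for $j\ge1$, are disjoint, countable and dense. If $Y$ lies in the $j$-th set, the adversary acts as in state $j$. If $Y$ lies in none of them, it acts as in the initial state. At initialization, the latter happens almost surely.

To write the next state, take $i$ and $x$ from Theorem 5.1. Near $x$ there is a nonempty open subset of $\Sigma$, contained in $\Sigma_i$, on which the conclusions of that theorem hold. Shrink it until $\operatorname{sgn}(y_i-f)$ and all $m$ activations are constant on it. Present a point $\tilde x$ of this set for example $i$, and leave the other example of the second pair unperturbed.

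The other three presented points are orthogonal to $e'_1$. So the step changes $Y$ by $\pm\Delta m'\langle\tilde x,e'_1\rangle$, where $m'\ge1$ is the number of neurons active at $\tilde x$. As $\tilde x$ varies, this change covers an interval of positive length. The adversary can therefore place $Y$ in the set that encodes the next state, while example $i$ has error above $1/2$.

The last step of the path writes the state that follows the rule of Theorem 5.3. From then on, examples 3 and 4 are left unperturbed, so $Y$ never changes again. On any network for which these instructions cannot be carried out, the adversary returns the unperturbed inputs. The result is a $\rho$-bounded adversary in the sense of Section 3.3. ∎
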